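\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Rates for Bayesian Quadrature Optimization\\ Do Not Depend on the Design Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly the integral of a Gaussian process can be maximized from evaluations of its integrand. Take a Mat\'ern-$\nu$ prior with $m$ integrated variables, $\nu+m/2>2$, a weight density bounded above and below, and an interior maximizer. The best regret attainable in probability with $n$ exact evaluations is of order $n^{-1-2(\nu-1)/m}$. The exponent does not depend on the number of design variables, and this regret is of smaller order than the error in computing the integral at a single design. We prove that the one-step policy of Toscano-Palmerin and Frazier, Bayesian Quadrature Optimization (BQO), attains this rate without modification when $\nu<2$, and with batches of a fixed size for every $\nu$. With noisy evaluations, or with exact evaluations in such batches, BQO attains every polynomial rate that any policy attains, for an arbitrary weight distribution that makes the objective sufficiently smooth.
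\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:goal}
\max_{x\in A\subset\R^d}G(x),\qquad G(x)=\int_W F(x,w)\,p(dw),
\end{equation}
in which $p$ is a known distribution on $W\subset\R^m$ and each evaluation of $F$ is costly. The variable $w$ may describe the environment of an engineering design $x$, or an input on which a stochastic simulator is conditioned. We judge a method by its regret, the gap between $\max G$ and the value of the design that it recommends.

\paragraph{Potential Solution Approaches:}
One can evaluate $F$ at points fixed in advance. One can also choose $x$ by a standard acquisition function and choose $w$ afterwards \citep{williams,swersky}. \citet{tpf} proposed Bayesian Quadrature Optimization (BQO), which chooses $(x,w)$ jointly to maximize the value of information. It is optimal when one evaluation remains, and they proved it consistent when $W$ is finite. For longer horizons they offered it as a heuristic supported by experiments. This leaves two questions. How many evaluations does \eqref{eq:goal} require? Does looking only one step ahead lose anything in the rate?

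\paragraph{Contributions:}
Suppose that $F$ has a Mat\'ern-$\nu$ prior, that $p$ has a density bounded above and below on a cube, and that $\alpha=\nu+m/2>2$. On the event that the maximizer is interior, we prove the following rates in probability.

\begin{enumerate}
\item With $n$ exact evaluations, no policy has regret of smaller order than $n^{-\rho}$, where $\rho=(2\alpha-2)/m$. BQO attains $n^{-\rho}$ when $\nu<2$. It needs no forced exploration, and the value of information need only be maximized to within a constant factor. For the Mat\'ern $3/2$ kernel with $m=2$, its regret is of order $n^{-3/2}$ for every $d$.
\item For every $\nu$, BQO with batches of a fixed size attains $n^{-\rho}$.
\item With noisy evaluations the optimal rate is $n^{-(\alpha-1)/\alpha}$, and BQO attains it for every $\nu$ without batches.
\end{enumerate}

In the last two settings we prove more. For an arbitrary $p$ that makes $G$ smooth enough, BQO attains every polynomial rate that some policy attains.

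For comparison, points fixed in advance cannot improve on $n^{-(2\alpha-2)/(d+m)}$. Spending all $n$ evaluations on one value $G(x)$ leaves an error of order at least $n^{-\alpha/m}$, and $\alpha/m<\rho$. Maximizing the integral to a given accuracy is therefore polynomially cheaper than computing it once.

Our results fall short in one case. For single exact evaluations and $\nu>2$, we prove only the exponent $(\alpha-1)/(\alpha-2)$. It exceeds one and is free of $d$, but it is smaller than $\rho$. For the Mat\'ern $5/2$ kernel it is $(m+3)/(m+1)$, whereas $\rho=(m+3)/m$. Throughout, hyperparameters are known, constants may depend on $d$, and we claim no rate for the expected regret of BQO.

\paragraph{Detailed Discussion of Related Work:}
BQO is a knowledge-gradient policy \citep{fpd}, and batch versions of such policies are due to \citet{wu}. \citet{bect} proved consistency of the knowledge gradient on continuous domains, and Lemma~\ref{lem:cons} follows their supermartingale method. For finitely many alternatives there are quantitative results, under independent beliefs \citep{ryzhov,ligao} or an assumption of submodularity \citep{wang}. \citet{takeno} describes the finite-sample analysis of the knowledge gradient for the usual Gaussian process model as open. We know of no earlier rate for BQO.

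Rules that choose $x$ by a confidence bound and then $w$ by posterior variance have regret bounds in terms of the information gain on $A\times W$ \citep{iwazaki,inatsu}. These bounds concern noisy evaluations, and for Mat\'ern kernels they give at best $n^{-\nu/(2\nu+d+m)}$. Our noisy exponent is the one found by \citet{polyak} for stochastic approximation of strongly concave functions of smoothness $\alpha$.

Our analysis shows that BQO eventually acts, at most stages, as a greedy rule for reducing the variance of $\nabla G$ at the current recommendation. \citet{muller} use gradient variance directly as an acquisition function for local search. Greedy reduction of the variance of one integral is sequential Bayesian quadrature, for which \citet{santin} proved the error rate $n^{-1/2}$. The preprint \citet{gkq} obtains its optimal rate, using a bound on the level sets of the posterior standard deviation in terms of the quadrature error. That is the closest precedent for Lemma~\ref{lem:single}. Our target is a derivative across the $m$-dimensional set $\{x\}\times W$, and the evaluations need not fill any neighborhood of that set. We therefore build test functions by multiplying functions that already vanish on the data.

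Lemma~\ref{lem:batch} is a form of weak submodularity \citep{das}. Its proof uses Whitney-type patching, as in Sobolev extension theory \citep{fil}, and compressed nets \citep{harpeled}. The bump functions in Lemma~\ref{lem:best} are classical in quadrature \citep{novak}.

Below, \S\ref{sec:model} gives the model and \S\ref{sec:bqo} recalls BQO. \S\ref{sec:var} bounds the available variance reduction, \S\ref{sec:asym} states the theorems, and \S\ref{sec:conc} concludes. The remaining proofs are in the appendix.

\section{Statistical Model}\label{sec:model}

Let $d,m\ge1$ and $A=[0,1]^d$. Let $W\subset\R^m$ be a product of closed intervals of positive length, possibly unbounded, and let $p$ be a probability measure on $W$. Write $D=d+m$, $\Omega=A\times W$ and $u=(x,w)$.

The integrand $F$ is a centered Gaussian process on $\R^D$. Its reproducing kernel Hilbert space $(\cH,\|\cdot\|)$ is the Sobolev space $H^s(\R^D)$ with an equivalent norm, where $s=\nu+D/2$ and $\nu>0$. This covers Mat\'ern-$\nu$ kernels with arbitrary length scales. An evaluation at $u$ returns $F(u)$ plus independent $N(0,\lambda)$ noise, with $\lambda\ge0$ known.

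Put $Tf(x)=\int f(x,w)\,p(dw)$, so that $G=TF$. We always assume the first condition below, and we use the second for explicit rates.
\begin{itemize}
\item[(A1)] $T$ is bounded from $\cH$ to $C^{2,\kappa}(A)$ for some $\kappa\in(0,1)$.
\item[(A2)] $W=[0,1]^m$, the measure $p$ has a density $p(w)$ bounded above and away from zero, and $\alpha:=\nu+m/2>2$.
\end{itemize}
By Sobolev embedding, (A1) holds for every $p$ if $\nu>2$. It also follows from (A2), because $s=\alpha+d/2$ and
\begin{equation}\label{eq:T}
\|Tf\|_{H^s(\R^d)}\le\int_W\|f(\cdot,w)\|_{H^s(\R^d)}\,p(w)\,dw\le C\|f\|.
\end{equation}
Under (A1), Kolmogorov's continuity criterion makes $G$ a Gaussian random element of $C^2(A)$, and so $E\|G\|_{C^2}^2<\infty$.

For a finite list $X$ of points, define
\[
\|f\|_X^2=\|f\|^2+\lambda^{-1}\sum_{u\in X}f(u)^2 .
\]
When $\lambda=0$, the second term is $0$ if $f$ vanishes on $X$ and $\infty$ otherwise. The posterior covariance after evaluations at $X$ has reproducing kernel Hilbert space $\cH_X=\{f:\|f\|_X<\infty\}$, whether or not $X$ was chosen adaptively. For a bounded linear functional $\ell$ on $\cH$, we thus have
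\begin{equation}\label{eq:var}
\Var_X(\ell F)=\sup\{\ell(f)^2:\|f\|_X\le1\}.
\end{equation}

The letters $c$ and $C$ denote positive constants that may change between occurrences. They never depend on the evaluated points or on their number. We use two standard facts about Sobolev norms.
\begin{itemize}
\item \emph{Scaling.} $\|L^\nu g((\cdot-u)/L)\|_{H^s}\le\|g\|_{H^s}$ for $0<L\le1$.
\item \emph{Bounded overlap.} If each point lies in a bounded number of the supports of the $g_i$, then $\|\sum g_i\|^2\le C\sum\|g_i\|^2$. The same holds for the Sobolev seminorms $|\cdot|_t$, where $|\cdot|_0$ is the $L^2$ norm. This follows from the Cauchy--Schwarz inequality inside the Sobolev--Slobodeckij integrals.
\end{itemize}

\section{Conceptual Description of the BQO Algorithm}\label{sec:bqo}

Fix a batch size $q\ge1$ and a tolerance $\eta\in(0,1]$. After $n$ stages, let $X_n$ be the list of evaluated points, including any fixed initial design in $\Omega$. Let $E_n$ denote conditional expectation given the history, including the choice of the next batch, and let $a_n=E_nG$. The value of information of $B\in\Omega^q$ is
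\[
V_n(B)=E_n\Big[\max_A a_{n+1}\Big]-\max_A a_n,
\]
computed as if $B$ were evaluated next. BQO evaluates any measurably chosen batch $B_{n+1}$ with
\[
V_n(B_{n+1})\ge\eta\sup_{B\in\Omega^q}V_n(B).
\]
The algorithm of \citet{tpf} has $q=1$. The recommendation is $\hat x_n\in\arg\max_A a_n$, and the regret is $R_n=\max_AG-G(\hat x_n)$.

If the current posterior covariance is $\Sigma$, an evaluation at $u$ changes the posterior mean of $F$ by $Ze$. Here $Z$ is standard normal and
\[
e=\Sigma(\cdot,u)\big/\sqrt{\Sigma(u,u)+\lambda}\qquad(\text{with }0/0=0)
\]
is the \emph{innovation}. The evaluation lowers the variance of $\ell F$ by $\ell(e)^2$. The innovations of any sequence of evaluations therefore satisfy
\begin{equation}\label{eq:bessel}
\sum_i\ell(e_i)^2\le\|\ell\|^2\quad\text{for every }\ell,\qquad\text{and hence }\|e_i\|\le1 .
\end{equation}

\section{Variance Reduction for the Gradient}\label{sec:var}

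In this section we bound from below how much one stage can reduce the posterior variance of $\nabla G(x)$. The bounds hold for every list $X$ of past evaluations, so we will not need to know where BQO has sampled.

\subsection{Preliminary Representation}

For $x\in A$ and $J\subset\{1,\dots,d\}$, define
\[
v_X^J(x)=\sum_{j\in J}\Var_X(\partial_jG(x)),\qquad \gamma_X^J(x;B)=v_X^J(x)-v_{X\cup B}^J(x),
\]
where $\cup$ concatenates lists. We omit $J$ when it is $\{1,\dots,d\}$.

The function $r_j(u)=\Cov_X(\partial_jG(x),F(u))$ represents the functional $f\mapsto\partial_jTf(x)$ in $\cH_X$. Thus $\|r_j\|_X^2=\partial_jTr_j(x)=\Var_X(\partial_jG(x))$. The usual regression formulas give
\begin{equation}\label{eq:gain}
\gamma_X^J(x;B)=\sum_{j\in J}\Gamma_j(B),\qquad
\Gamma_j(B)=\min_{g\in\cH_X}\Big\{\|g\|_X^2+\lambda^{-1}\sum_{u\in B}(r_j-g)(u)^2\Big\},
\end{equation}
with the same convention for $\lambda=0$. For one point, $\Gamma_j(u)=r_j(u)^2/(\sigma(u)^2+\lambda)$, where $\sigma(u)^2=\Var_X(F(u))\le C$.

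We need a local approximation lemma, proved in \S\ref{app:a}. It holds in every dimension $D\ge1$ and for every $\nu>0$.

\begin{lemma}\label{lem:poly}
Let $k\ge0$ be an integer and let $\beta\le\min\{\nu,k+1\}$, with $\beta<\nu$ if $\nu=k+1$. For $f\in H^s(\R^D)$, $u\in\R^D$ and $0<L\le1$, we can write
\[
L^{-\beta}f(u+Lz)=P(z)+f_0(z),
\]
where $P$ is a polynomial of degree at most $k$ and $\|\chi f_0\|_{H^s}\le C_\chi\|f\|_{H^s}$ for every $\chi\in C_c^\infty(\R^D)$.
\end{lemma}

\subsection{A Single Exact Evaluation}

From now on, $\beta=\min\{\nu,2\}$ if $\nu\ne2$. If $\nu=2$, then $\beta$ is any fixed number in $(0,2)$.

An evaluation can be uninformative about $\nabla G(x)$ because $\sigma(u)$ is large. The proof of the next lemma shows that a small variance of $\nabla G(x)$ forces $\sigma$ to be small on most of a tube around $\{x\}\times W$.

\begin{lemma}\label{lem:single}
Assume (A2) and $\lambda=0$. For every finite $X$ and every $x\in A$,
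\[
\sup_{u\in\Omega}\gamma_X(x;u)\ge c\,v_X(x)^{1+(\alpha-\beta)/(\alpha-1)} .
\]
\end{lemma}

\begin{proof}
Write $v=v_X(x)$, which we may assume positive, and write $\gamma$ for the supremum. Let $K\ge\sup\sigma$ be a large constant. Call a dyadic cube $Q=w_Q+L[0,1]^m\subset W$ \emph{bad} if $\sigma>KL^\beta$ somewhere on $\hat Q=(x+[-L,L]^d)\times Q$. The cube $W$ itself is not bad.

\emph{Step 1: a test function for each bad cube.} Use coordinates $u=(x,w_Q)+Lz$ with $z=(z',z'')\in\R^d\times\R^m$, so that $\hat Q$ becomes $Q_0=[-1,1]^d\times[0,1]^m$. Define
\begin{equation}\label{eq:Lambda}
\Lambda g=\nabla_{z'}\Big|_{z'=0}\int_{[0,1]^m}g(z',z'')\,p(w_Q+Lz'')\,dz'' .
\end{equation}
As in \eqref{eq:T}, $|\Lambda g|\le C\|g\|_{H^s}$, uniformly in $Q$.

By \eqref{eq:var}, some $f\in\cH_X$ has $\|f\|\le1$ and $\sup_{\hat Q}|f|>KL^\beta$. Apply Lemma~\ref{lem:poly} with $k=1$. Since $|f_0|\le C$ on $Q_0$, we have $M:=\sup_{Q_0}|P|\ge K-C$. Write $P/M=\langle b,z'\rangle+P_0(z'')$ with $P_0$ affine. Then $|b|+\sup_{[0,1]^m}|P_0|$ lies between two positive constants.

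Fix a smooth function $\chi(z)=\chi_1(z')\chi_2(z'')\ge0$ supported in the interior of $Q_0$, with $\chi_1=1$ near $0$ and $\chi_2\not\equiv0$. Since the density is bounded below,
\[
|\Lambda(\chi P/M)|\ge c|b|,\qquad
|\Lambda(z'_1P_0\,\chi P/M)|\ge c\int P_0^2\chi_2\ge c\sup_{[0,1]^m}P_0^2 .
\]
So one of the two multipliers $\phi\in\{\chi,\ z_1'P_0\chi\}$ has $|\Lambda(\phi P/M)|\ge c$. Also $\|\phi f_0/M\|_{H^s}\le C/M$. For $K$ large enough, $g=\phi\,(P+f_0)/M$ therefore satisfies $|\Lambda g|\ge c$ and $\|g\|_{H^s}\le C$.

Put $g_Q(u)=L^\nu g(z)$. This is $f$ times a smooth function, so it vanishes on $X$. It is supported in the interior of $\hat Q$, and
\[
\|g_Q\|\le C,\qquad |\nabla Tg_Q(x)|\ge cL^{\nu-1+m}.
\]

\emph{Step 2: bad cubes are rare.} Suppose that there are $l$ bad cubes of side $L$. For some coordinate $j$, at least $l/d$ of them have $|\partial_jTg_Q(x)|\ge cL^{\nu-1+m}$. Add their functions $g_Q$, with signs that make these derivatives positive. The supports are disjoint, so \eqref{eq:var} gives $v\ge c\,lL^{2(\nu-1+m)}$. The bad cubes of side $L$ thus have total volume
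\begin{equation}\label{eq:bad}
lL^m\le CvL^{-(2\alpha-2)} .
\end{equation}

\emph{Step 3: a finite difference.} Choose $j$ with $\|r_j\|^2\ge v/d$ and put $r=r_j$. By \eqref{eq:gain}, $|r|\le\sqrt\gamma\,\sigma$ on $\Omega$. For a dyadic $h\le1$, let $A_h\subset A$ be a cube of side $h$ containing $x$, and let $\bar\sigma(w)=\sup_{x'\in A_h}\sigma(x',w)$.

Apply Lemma~\ref{lem:poly} to $Tr$ on $\R^d$, with smoothness and exponent both equal to $\alpha$ and with $k=\lfloor\alpha\rfloor$. By \eqref{eq:T} and the equivalence of norms on polynomials of degree at most $k$,
\[
\|r\|^2=\partial_jTr(x)\le Ch^{-1}\sup_{A_h}|Tr|+Ch^{\alpha-1}\|r\|
\le Ch^{-1}\sqrt\gamma\int_W\bar\sigma+Ch^{\alpha-1}\|r\| .
\]
Since $v\le C$, we can choose $h$ with $cv\le h^{2\alpha-2}\le Cv$ and with the last term at most $\|r\|^2/2$.

For almost every $w$, let $L\ge h$ be the smallest side for which the dyadic cube containing $w$ is not bad. Then $\bar\sigma(w)\le KL^\beta$. Either $L=h$, or $w$ lies in a bad cube of side $L/2$. By \eqref{eq:bad}, and since $\beta\le2<2\alpha-2$,
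\[
\int_W\bar\sigma\le Kh^\beta+C\sum_{\text{dyadic }L\ge h}L^\beta(h/L)^{2\alpha-2}\le Ch^\beta .
\]
Hence $v\le Ch^{\beta-1}\sqrt\gamma$. This gives $\gamma\ge c\,v\,h^{2\alpha-2\beta}$, which is the claim.
\end{proof}

The threshold $\nu=2$ enters in Step 1. Every nonzero affine function has a multiple that $\Lambda$ detects, but the quadratic $|z'|^2$ has none.

\subsection{Noisy Evaluations and Batches}

Define
\[
v_N^*=\inf\{v_X(0):X\text{ is a list of at most }N\text{ points of }\R^D\},\qquad q_0=2\binom{\lfloor\nu\rfloor+D}{D}.
\]
Translations in $x$ are isometries of $H^s$ and commute with $T$. By \eqref{eq:var}, replacing $0$ by any $x\in A$ changes $v_N^*$ by at most a constant factor. The next two lemmas are proved in \S\ref{app:a}.

\begin{lemma}\label{lem:batch}
Suppose that $\lambda>0$, or that $\lambda=0$ and $q\ge q_0$. For every finite $X$, every $x\in A$, every $J$ and every $N\ge1$,
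\[
\sup_{B\in\Omega^q}\gamma_X^J(x;B)\ge\frac cN\big(v_X^J(x)-Cv_N^*\big).
\]
\end{lemma}

\begin{lemma}\label{lem:best}
Under (A2), $v_N^*\asymp N^{-(2\alpha-2)/m}$ if $\lambda=0$, and $v_N^*\asymp N^{-(\alpha-1)/\alpha}$ if $\lambda>0$. Moreover, any $N$ evaluations leave $\Var_X(G(x))\ge cN^{-2\alpha/m}$ for all $x\in A$.
\end{lemma}

\section{Asymptotic Analysis for BQO}\label{sec:asym}

In this section we state the rates. The maximizer $x^*$ of $G$ is almost surely unique, and the event $\cI$ that it is interior to $A$ has positive probability (Lemma~\ref{lem:generic}).

We write $R_n=O_P(b_n)$ on an event $\mathcal E$ if
\[
\lim_{M\to\infty}\limsup_{n\to\infty}P(\mathcal E,\ R_n>Mb_n)=0,
\]
and we omit $\mathcal E$ when it is the whole space. For a general policy, $R_n$ denotes the regret after $n$ evaluations. Such a policy may be randomized, may know $n$, and may recommend any point of $A$. We call $b_n$ a \emph{lower rate} for a class of policies if $P(\cI,\ R_n<\epsilon b_n)\to0$ as $\epsilon\to0$, uniformly over $n$ and the class. A lower rate also gives $ER_n\ge cb_n$.

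\begin{theorem}\label{thm:exact}
Assume (A2) and $\lambda=0$, and let $\rho=(2\alpha-2)/m=1+2(\nu-1)/m$.
\begin{enumerate}
\item[(a)] $n^{-\rho}$ is a lower rate for all policies, and $n^{-(2\alpha-2)/(d+m)}$ is a lower rate for policies that fix their points in advance.
\item[(b)] If $\nu<2$, then BQO with $q=1$ has $R_n=O_P(n^{-\rho})$ on $\cI$. If $\nu=2$, this holds with any exponent less than $\rho$. If $\nu>2$, it holds with the exponent $(\alpha-1)/(\alpha-2)$.
\item[(c)] For every $\nu$, BQO with $q\ge q_0$ has $R_n=O_P(n^{-\rho})$.
\end{enumerate}
\end{theorem}

Call a sequence $b_n$ \emph{doubling} if it is positive, nonincreasing and satisfies $b_n\le Cb_{2n}$. Such a sequence is bounded below by a multiple of a negative power of $n$. For doubling rates it does not matter whether $n$ counts stages or evaluations.

\begin{theorem}\label{thm:all}
Assume (A1). Suppose that $\lambda>0$ and $q\ge1$, or that $\lambda=0$ and $q\ge q_0$. For a doubling sequence $b_n$, the following are equivalent.
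\begin{enumerate}
\item[(i)] Some policy has $R_n=O_P(b_n)$.
\item[(ii)] $v_n^*=O(b_n)$.
\item[(iii)] BQO has $R_n=O_P(b_n)$.
\end{enumerate}
Under (A2) with $\lambda>0$, BQO attains $n^{-(\alpha-1)/\alpha}$, and this is a lower rate for all policies.
\end{theorem}

Both theorems follow from \S\ref{sec:var} and two propositions, proved in \S\ref{app:b}. The \emph{free coordinates} of $x\in A$ are those $j$ with $0<x_j<1$.

\begin{proposition}\label{prop:upper}
Fix $J$ and a doubling sequence $b_n$. Suppose that for all finite $X\subset\Omega$, all $x\in A$ and all $N\ge1$,
\begin{equation}\label{eq:hyp}
\sup_{B\in\Omega^q}\gamma_X^J(x;B)\ge\frac cN\big(v_X^J(x)-Cb_N\big).
\end{equation}
Then BQO has $R_n=O_P(b_n)$ on the event that the set of free coordinates of $x^*$ is $J$.
\end{proposition}

\begin{proposition}\label{prop:lower}
The sequence $v_n^*$ is a lower rate for all policies. Under (A2), $n^{-(2\alpha-2)/D}$ is a lower rate for policies that fix their points in advance.
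\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:exact} and~\ref{thm:all}]
Assume (i). For small $\epsilon$ and large $M$, Proposition~\ref{prop:lower} shows that the event $\{\epsilon v_n^*\le R_n\le Mb_n\}$ has probability at least $P(\cI)/3$ for all large $n$. This gives (ii). Lemma~\ref{lem:batch} and Proposition~\ref{prop:upper}, applied to every $J$, show that (ii) implies (iii). Clearly (iii) implies (i).

Lemma~\ref{lem:best} and Proposition~\ref{prop:lower} now give the rest of Theorem~\ref{thm:all}, and parts (a) and (c) of Theorem~\ref{thm:exact}.

For (b), put $b_N=N^{-(\alpha-1)/(\alpha-\beta)}$. When $v_X(x)\ge b_N$, Lemma~\ref{lem:single} gives a variance reduction of at least $cv_X(x)/N$. Thus \eqref{eq:hyp} holds for $J=\{1,\dots,d\}$, and Proposition~\ref{prop:upper} applies. The stated exponents follow from $\alpha-\nu=m/2$.
\end{proof}

\section{Conclusions}\label{sec:conc}

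With noise or with batches of a fixed size, the best doubling rate for \eqref{eq:goal} is the best rate for the variance of one gradient of $G$, and BQO attains it. With single exact evaluations, BQO is rate-optimal for interior maximizers under (A2) when $\nu<2$. We do not know whether this remains true for $\nu>2$. Our localization arguments also do not apply to the squared exponential kernel.

\appendix
\section*{Appendix}

\section{Proofs of Results in Section 4}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Assume $\|f\|_{H^s}=1$. Write $f=f_1+f_2$, with Fourier transforms supported in $\{|\xi|\le1/L\}$ and its complement. A change of variables gives $\|f_2(u+L\,\cdot)\|_{H^s}\le CL^\nu\le CL^\beta$. For a multi-index with $|\mu|\ge k+1$, the Cauchy--Schwarz inequality gives
\[
\|\partial^\mu f_1\|_\infty^2\le CL^{-2(|\mu|-k-1)}\int_{|\xi|\le1/L}\frac{|\xi|^{2k+2}}{(1+|\xi|^2)^s}\,d\xi\le CL^{2\beta-2|\mu|}.
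\]
So all derivatives of $L^{-\beta}f_1(u+Lz)$ of order at least $k+1$ are bounded by constants. Let $P$ be its Taylor polynomial of degree $k$ at $z=0$. The remainder and its derivatives are then uniformly bounded on bounded sets, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
We will show that for each $j$ and every finite list $X'$ in $\Omega$,
\begin{equation}\label{eq:sub}
\Gamma_j(X')\le C|X'|\,\Gamma^*,\qquad\text{where }\Gamma^*=\sup_{B\in\Omega^q}\Gamma_j(B).
\end{equation}

\emph{Step 1: \eqref{eq:sub} implies the lemma.} There is a bounded operator $f\mapsto\tilde f$ on $H^s(\R^D)$ with two properties. First, $\tilde f=f$ on $\Omega$. Second, each $\tilde f(u)$ is a linear combination, with bounded coefficients, of the values of $f$ at no more than $C$ points of $\Omega$ that depend only on $u$. Indeed, apply the Hestenes reflection with a cutoff to one coordinate at a time. It is bounded on $L^2$ and on $H^{\lceil s\rceil}$, and hence on $H^s$.

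Given a list $X''$ of $N$ points of $\R^D$, let $X'$ list the corresponding points of $\Omega$, with multiplicity. Then $|X'|\le CN$, $\|\tilde f\|_{X''}\le C\|f\|_{X'}$, and $T\tilde f=Tf$ on $A$. By \eqref{eq:var}, $v_{X'}(x)\le Cv_{X''}(x)$. Hence
\[
v_X^J(x)-Cv_{X''}(x)\le\gamma_X^J(x;X')\le CN\sup_B\gamma_X^J(x;B),
\]
and we take the infimum over $X''$.

If $\lambda>0$, taking $g=0$ in \eqref{eq:gain} gives $\Gamma_j(X')\le\lambda^{-1}\sum_{u\in X'}r_j(u)^2\le C\sum_{u\in X'}\Gamma_j(u)$, which proves \eqref{eq:sub}. From now on let $\lambda=0$ and $r=r_j$. We must construct $g\in\cH_X$ with $g=r$ on $X'$ and $\|g\|^2\le C|X'|\Gamma^*$.

\emph{Step 2: a partition of unity.} Let $L_i=2^{-i}L_0$, where $L_0\le1$ is the shortest side of $\Omega$. Choose nested sets $\cN_0\subset\cN_1\subset\cdots$ such that $\cN_i$ is a maximal $L_i$-separated subset of $X'$. A \emph{node} is a pair $a=(i,y)$, with level $i$ and center $y\in\cN_i$.

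Fix a smooth $\psi$ with values in $[0,1]$ that equals $1$ on $\{|z|\le2\}$ and vanishes outside $\{|z|\le4\}$. Put $\psi_a=\psi((\cdot-y)/L_i)$. Add a root of level $-1$, whose function $\psi_a$ is identically $1$. Order the nodes by level, breaking ties arbitrarily, and set
\[
\phi_a=\psi_a\prod_{b>a}(1-\psi_b).
\]
Outside $X'$, these functions form a locally finite partition of unity.

Let $a$ have level $i$. Wherever the factors of level $i+1$ are nonzero, we have $\dist(u,X')>L_{i+1}=4L_{i+3}$, so the factors of level at least $i+3$ equal $1$. By the separation of the nets, $|\partial^\mu\phi_a|\le C_\mu L_i^{-|\mu|}$. Also $\dist(u,X')\le4L_i$ on the support of $\phi_a$, unless $a$ is the root. Hence the supports of the $\phi_a$ have bounded overlap, and two of them meet only if their levels differ by at most $3$.

\emph{Step 3: grouping the nodes.} Call two non-root nodes \emph{neighbors} if their levels differ by at most $3$ and the supports of their functions $\psi$ meet. Call $(i,y)$ \emph{active} if $i\le2$, or $y\notin\cN_{i-1}$, or it has a neighbor with center $y'\ne y$.

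In the last case, $y,y'\in\cN_{i+3}$ and $|y-y'|\le36L_i<L_{i-6}$. So one of $y,y'$ first enters the nets at a level between $i-5$ and $i+3$. By separation, each point of $X'$ plays this role for a bounded number of nodes. There are thus at most $C|X'|$ active nodes.

Divide the nodes into \emph{classes}: the root, each single active node, and each maximal run $(i_1,y),\dots,(i_2,y)$ of inactive nodes, where $i_2\le\infty$. Every run directly follows an active node, so there are at most $C|X'|$ classes. For a class $S$, let $\phi_S=\sum_{a\in S}\phi_a$.

An inactive node has $\phi_{(i,y)}=\psi_{(i,y)}-\psi_{(i+1,y)}$. So a run has $\phi_S=\psi_{(i_1,y)}-\psi_{(i_2+1,y)}$, where the last term is absent if $i_2=\infty$. The $\phi_S$ therefore extend to a smooth partition of unity on $\R^D$. Each $y\in X'$ is the center of an infinite run, whose function equals $1$ near $y$.

\emph{Step 4: the interpolant.} Fix a set $\Pi\subset[0,1]^D$ of $q_0/2$ points that is unisolvent for polynomials of degree at most $\lfloor\nu\rfloor$. For $a=(i,y)$, choose a cube $u_a+L_i[0,1]^D\subset\Omega$ containing $y$, and put $\Pi_a=u_a+L_i\Pi$.

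To each class we assign $g_S\in\cH_X$ with $\|g_S\|^2\le\Gamma^*$. The root gets $g_S=0$. For any other finite class, $g_S$ agrees with $r$ on the sets $\Pi_a$ of its first and last nodes. For an infinite run, $g_S$ agrees with $r$ at its center and on the set $\Pi_a$ of its first node. These functions exist by \eqref{eq:gain}, since $q\ge q_0$. Then $g=\sum_S\phi_Sg_S$ lies in $\cH_X$ and equals $r$ on $X'$. Write $g_a=g_S$ for $a\in S$.

Call $(a,b)$ a \emph{seam} if $a$ and $b$ are in different classes and the supports of $\phi_a$ and $\phi_b$ meet. If $a$ is inactive, then $b$ is a non-root node with the same center. So each non-root node of a seam is within three levels of an end node of its class. In particular, there are at most $C|X'|$ seams.

For a seam with a non-root member $(i,y)$, we claim that
\begin{equation}\label{eq:seam}
\big\|\chi\,L_i^{-\nu}(g_a-g_b)(y+L_i\,\cdot)\big\|_{H^s}^2\le C_\chi\Gamma^*\qquad\text{for every }\chi\in C_c^\infty.
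\end{equation}
If the other member is the root, then $i\le2$ and this is immediate. Otherwise, let $a'$ and $b'$ be the nearby end nodes of the two classes. Take $g'\in\cH_X$ with $\|g'\|^2\le\Gamma^*$ and $g'=r$ on $\Pi_{a'}\cup\Pi_{b'}$.

Apply Lemma~\ref{lem:poly} to $g_a-g'$ at $u_{a'}$ and at the scale of $a'$, with exponent $\nu$ and $k=\lfloor\nu\rfloor$. Since $g_a-g'$ vanishes on $\Pi_{a'}$, we have $P=-f_0$ on $\Pi$. So the coefficients of $P$ are at most $C\sqrt{\Gamma^*}$ in size. The same holds for $g_b-g'$ at $b'$. Both scales are comparable to $L_i$, and both base points are within $CL_i$ of $y$. This proves \eqref{eq:seam}.

\emph{Step 5: the norm.} Write $s=k+t$ with $k$ an integer and $0\le t<1$. Then $\|g\|^2\le C|g|_0^2+C\sum_{|\mu|=k}|\partial^\mu g|_t^2$. Bounded overlap gives $|g|_0^2\le C|X'|\Gamma^*$. Outside $X'$ we have $\sum_b\phi_b=1$, and $\sum_a\partial^{\mu'}\phi_a=0$ for $\mu'\neq0$. So for $|\mu|=k$,
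\[
\partial^\mu g=\sum_S\phi_S\,\partial^\mu g_S+\sum_{0\ne\mu'\le\mu}\binom{\mu}{\mu'}\sum_{\text{seams }(a,b)}\phi_b\,\partial^{\mu'}\phi_a\,\partial^{\mu-\mu'}(g_a-g_b).
\]
By \eqref{eq:seam} and rescaling, each seam term has seminorm $|\cdot|_t$ at most $CL_i^{\nu-k+D/2-t}\sqrt{\Gamma^*}=C\sqrt{\Gamma^*}$.

Each non-root $\phi_S$ is a sum of at most two functions $\phi$, each supported in a ball of some radius $L$, with $|\phi|\le1$ and $|\nabla\phi|\le C/L$. Such a function satisfies $|\phi f|_t\le C|f|_t$. For $t=0$ this is trivial. For $t>0$, rescale to $L=1$, where $|\phi f|_t\le C|f|_t+C\|f\|_{L^{2D/(D-2t)}}$, and use the Sobolev inequality. That inequality applies because $t<1\le D/2$.

Thus $\partial^\mu g$ is a sum of at most $C|X'|$ terms with bounded overlap, each of squared seminorm at most $C\Gamma^*$. This proves \eqref{eq:sub}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:best}]
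Let $1/h$ be an integer, and tile $W$ by cubes $Q=w_Q+h[0,1]^m$.

\emph{Upper bounds.} Fix a finite set $\Pi'\subset[0,1]^D$ that is unisolvent for degree $\lfloor s\rfloor$. The Bramble--Hilbert lemma \citep{dupont} gives
\[
\|g\|_{H^s([0,1]^D)}\le C\big(|g|_{s,[0,1]^D}+\max_{\Pi'}|g|\big).
\]
Place a scaled copy of $\Pi'$ in each cube $[0,h]^d\times Q$, and let $X$ list these points. Apply the inequality on each cube, together with the bound on the functional \eqref{eq:Lambda}, and sum by Cauchy--Schwarz. This gives
\[
|\nabla Tf(0)|^2\le Ch^{2\alpha-2}\Big(\|f\|^2+h^{-2\nu}\sum_{u\in X}f(u)^2\Big).
\]
Evaluate each point $\max\{1,\lceil\lambda h^{-2\nu}\rceil\}$ times. This takes at most $C(h^{-m}+\lambda h^{-2\alpha})$ evaluations. By \eqref{eq:var}, it leaves gradient variance at most $Ch^{2\alpha-2}$.

\emph{Lower bounds.} Let $\chi$ be as in the proof of Lemma~\ref{lem:single}. For a family of at least $h^{-m}/2$ of the cubes, put
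\begin{equation}\label{eq:bump}
f(u)=\sum_Qh^\nu\,(z_1'\chi)\Big(\frac{u-(x,w_Q)}h\Big).
\end{equation}
Then $\|f\|^2\le Ch^{-m}$, $|f|\le Ch^\nu$ and $\partial_1Tf(x)\ge ch^{\nu-1}$.

Let $X$ have $N$ points. If $\lambda=0$, take $2N\le h^{-m}\le CN$, and use the cubes whose interiors contain no $w$-coordinate of $X$. If $\lambda>0$, take $h^{-2\alpha}\asymp N$ and use all the cubes. In both cases $\|f\|_X^2\le Ch^{-m}$, so $v_X(x)\ge ch^{2\alpha-2}$. The first construction, with $\chi$ in place of $z_1'\chi$, gives $\Var_X(G(x))\ge ch^{2\alpha}$ for every $\lambda$.
\end{proof}

\section{Convergence Rates of BQO}\label{app:b}

\subsection{Nondegeneracy and Consistency}

Call $g\in C^2(A)$ \emph{nondegenerate} if it has a unique maximizer $x(g)$ and the following hold there, with $J$ the set of free coordinates: $\partial_jg\ne0$ for $j\notin J$, and the Hessian in the coordinates $J$ is negative definite.

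\begin{lemma}\label{lem:generic}
Almost surely $G$ is nondegenerate. Moreover, $P(\cI)>0$.
\end{lemma}

\begin{proof}
The space $T\cH$ contains every polynomial on $A$. To see this, multiply the polynomial by a cutoff in $x$ and by a test function of $w$ with $p$-integral one. The support of the law of $G$ contains $T\cH$, and hence a concave quadratic with an interior maximum. So $P(\cI)>0$.

Expand $F$ in an orthonormal basis of $\cH$ whose first $d$ elements span preimages under $T$ of the coordinate functions. This gives $G(x)=\tilde G(x)+\langle\zeta,x\rangle$, where $\zeta$ is a nondegenerate Gaussian vector independent of $\tilde G$. Fix $\tilde G$. Every maximizer of $G$ is a subgradient of the convex function $\zeta\mapsto\max G$, so the maximizer is unique for almost every $\zeta$.

On an open face with free coordinates $J$, apply Sard's theorem to the $C^1$ map $\nabla_J\tilde G$. For almost every $\zeta_J$, all solutions of $\nabla_J\tilde G=-\zeta_J$ have a nonsingular Hessian in the coordinates $J$, so there are countably many of them. For almost all values of the remaining $\zeta_j$, we then have $\partial_j\tilde G+\zeta_j\ne0$ at every solution.
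\end{proof}

\begin{lemma}\label{lem:cons}
Under BQO, $a_n$ converges almost surely in $C^2(A)$ to a function $a_\infty$ such that $G-a_\infty$ is constant.
\end{lemma}

\begin{proof}
Convergence holds because $a_n=E_nG$ is a closed martingale in a separable Banach space. The sum $\sum_nEV_n(B_{n+1})$ telescopes, and it is finite because $E\max a_n\le E\max G$. Hence $\sup_BV_n(B)\to0$ almost surely.

Let $e$ be the innovation of a point $u\in\Omega$ at stage $n$. By Jensen's inequality, every batch $B$ containing $u$ satisfies
\[
V_n(B)\ge E_n\big(|Te(x)-Te(\hat x_n)|\,Z-2\|a_n\|_\infty\big)^+\qquad\text{for all }x\in A.
\]
Since $\sup_n\|a_n\|_\infty<\infty$, it follows that $\Cov_n(G(x)-G(x'),F(u))\to0$ uniformly in $x$, $x'$ and $u$. Integrating over $u=(x,w)$ and over $u=(x',w)$ gives $\Var_n(G(x)-G(x'))\to0$. These variances are bounded, so $a_n(x)-a_n(x')\to G(x)-G(x')$ in $L^2$. Continuity in $x$ and $x'$ completes the proof.
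\end{proof}

Call a closed ball $U\subset C^2(A)$ \emph{regular} if it has two properties. First, each $g\in U$ has a unique maximizer $x(g)$, and these maximizers all lie in one open face, with free coordinates $J$. Second, uniformly over $g,g'\in U$,
\begin{equation}\label{eq:regular}
\max g'-g'(x(g))\asymp|x(g)-x(g')|^2\asymp|\nabla_Jg'(x(g))|^2 .
\end{equation}

Every nondegenerate $g_0$ is the center of a regular ball. Take a small closed convex neighborhood of $x(g_0)$ in $A$ on which the two derivative conditions hold. All functions close to $g_0$ satisfy these conditions uniformly there, and their maximizers lie in the neighborhood. The first condition places those maximizers on the face of $x(g_0)$. The second gives uniform strong concavity on that part of the face, which implies uniqueness and \eqref{eq:regular}.

\subsection{The Upper Bound}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
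Since $C^2(A)$ is separable, countably many regular balls suffice for the concentric open balls of one third the radius to cover all nondegenerate functions. Fix one of them, $U$, with center $g_0$, radius $3\epsilon$ and free coordinates $J$. Fix $n_0\ge1$, and let
\[
\tau=\inf\{n\ge n_0:\|a_n-g_0\|_{C^2}>\epsilon\}.
\]
By Lemmas~\ref{lem:generic} and~\ref{lem:cons}, the countably many events $\{\tau=\infty\}$ cover the event in the proposition up to a null set. It is therefore enough to prove that $E[R_n1\{\tau=\infty\}]\le Cb_n$ for large $n$. Constants may now depend on $U$ and $n_0$. Write
\[
v_n=v_{X_n}^J(\hat x_n),\qquad\gamma_n(B)=\gamma_{X_n}^J(\hat x_n;B),\qquad\gamma_n=\gamma_n(B_{n+1}).
\]

\emph{Step 1: value of information and variance reduction.} Let $n_0\le n<\tau$. A batch $B$ changes $a_n$ by $\Delta=\sum_{i\le q}Z_iTe_i$, where the $Z_i$ are independent standard normal variables. Put
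\[
Y=\max(a_n+\Delta)-(a_n+\Delta)(\hat x_n),\qquad t_n(B)=\max_i\|Te_i\|_{C^2}\le C .
\]
Then $V_n(B)=E_nY$, $0\le Y\le2\|\Delta\|_{C^2}$, and $\gamma_n(B)=E_n|\nabla_J\Delta(\hat x_n)|^2$.

If $\|\Delta\|_{C^2}\le2\epsilon$, then $Y\asymp|\nabla_J\Delta(\hat x_n)|^2$, by \eqref{eq:regular} and $\nabla_Ja_n(\hat x_n)=0$. This event contains the event that $(Z_1,\dots,Z_q)$ lies in a fixed ball around $0$. Rotational symmetry on that ball, and a Gaussian tail bound for $\|\Delta\|_{C^2}$, give
\begin{equation}\label{eq:voi}
c\gamma_n(B)\le E_n\big[Y1\{\|\Delta\|_{C^2}\le2\epsilon\}\big]\le V_n(B)\le C\gamma_n(B)+Ce^{-c/t_n(B)^2}.
\end{equation}

\emph{Step 2: most stages are greedy for the gradient.} Let $0<t\le1$, and suppose that an innovation has $\|Te\|_{C^2}>t$. By (A1), some derivative of $Te$ of order at most two exceeds $ct$ in size at a point of a fixed grid of $Ct^{-d/\kappa}$ points. By \eqref{eq:bessel}, at most $Ct^{-2-d/\kappa}$ innovations in the entire run have this property.

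Put $\theta=1/(4+2d/\kappa)$, and call stage $n$ \emph{ordinary} if $t_n(B_{n+1})\le n^{-\theta}$. At most $C\sqrt n$ of the first $n$ stages are not ordinary. The ordinary stages $n_1<n_2<\cdots$ after $n_0$ are therefore stopping times with $k\le n_k\le2k$ for all $k$ beyond a deterministic index.

At an ordinary stage $n\in[n_0,\tau)$, inequality \eqref{eq:voi} and the definition of BQO give
\[
\gamma_n\ge c\sup_B\gamma_n(B)-Ce^{-cn^{2\theta}}.
\]
Since $ne^{-cn^{2\theta}}\le Cb_n$, hypothesis \eqref{eq:hyp} yields
\begin{equation}\label{eq:greedy}
v_n\le CN\gamma_n+Cb_N\qquad(1\le N\le n).
\end{equation}

\emph{Step 3: a potential function.} The point $\hat x_n$ moves, so the reductions $\gamma_n$ do not telescope. We show that nevertheless, for $n\ge n_0$,
\begin{equation}\label{eq:potential}
\Phi_n:=E_n\sum_{k\ge n}\gamma_k1\{k<\tau\}\le Cv_n1\{n<\tau\}.
\end{equation}
We may assume that $n<\tau$. For $k\ge n$, let
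\[
\Psi_k=\max a_k-a_k(\hat x_n),\qquad M_k=\nabla_Ja_k(\hat x_n).
\]
The martingale $M_k$ starts at zero and is closed by $\nabla_JG(\hat x_n)$. Doob's inequality gives
\begin{equation}\label{eq:doob}
E_n\sup_{k\ge n}|M_k|^2\le4v_n .
\end{equation}

Let $\Delta_k$ and $Y_k$ be the quantities of Step 1 at stage $k$, and let $I_k=1\{k<\tau,\ \|\Delta_k\|_{C^2}\le2\epsilon\}$. We have $\Psi_{k+1}-\Psi_k=Y_k+\Delta_k(\hat x_k)-\Delta_k(\hat x_n)$. The conditional law of $\Delta_k$ is symmetric, so \eqref{eq:voi} gives
\[
E_k[(\Psi_{k+1}-\Psi_k)I_k]=E_k[Y_kI_k]\ge c\gamma_k1\{k<\tau\}.
\]
A jump larger than $2\epsilon$ at a stage $k<\tau$ forces $\tau=k+1$, so $I_k$ is nonincreasing. Each partial sum of $(\Psi_{k+1}-\Psi_k)I_k$ therefore equals some $\Psi_l$ with $a_l\in U$. By \eqref{eq:regular}, it is at most $C\sup_k|M_k|^2$. Taking expectations and using \eqref{eq:doob} proves \eqref{eq:potential}.

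\emph{Step 4: the recursion.} The process $\Phi_n$ is a bounded nonnegative supermartingale, with $E_n\Phi_{n+1}=\Phi_n-\gamma_n1\{n<\tau\}$. Let $y_k=E\Phi_{n_k}$. Optional sampling, \eqref{eq:greedy} and \eqref{eq:potential} give, for $N\le k$ and some $c\le1$,
\begin{equation}\label{eq:rec}
y_{k+1}\le y_k-E\big[\gamma_{n_k}1\{n_k<\tau\}\big]\le\Big(1-\frac cN\Big)y_k+\frac{Cb_N}N .
\end{equation}
For $k\ge L\geq 1$, iterate from $k$ to $2k$ with $N=\lceil k/L\rceil$. This gives $y_{2k}\le e^{-cL/2}y_k+C_Lb_{2k}$. Choose $L$ so that $e^{-cL/2}\sup_k(b_k/b_{2k})\le1/2$. Then
\[
\frac{y_{2k}}{b_{2k}}\le\frac12\,\frac{y_k}{b_k}+C_L .
\]
Since $y_k$ is nonincreasing and $b_k$ is doubling, $y_k=O(b_k)$.

\emph{Step 5: the regret.} For large $n$, put $k=\lfloor n/4\rfloor$. By the first inequality in \eqref{eq:rec}, some deterministic $i\in[k,2k)$ has $E[\gamma_{n_i}1\{n_i<\tau\}]\le Cb_k/k$. Then \eqref{eq:greedy} with $N=k$ gives $E[v_{n_i}1\{n_i<\tau\}]\le Cb_n$. Also $n_i\le n$.

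On $\{\tau=\infty\}$, the functions $a_{n_i}$, $a_n$ and $a_\infty$ lie in $U$, and $R_n=\max a_\infty-a_\infty(\hat x_n)$. Let $M_l$ be the martingale of Step 3 started at $n_i$. By \eqref{eq:regular},
\[
R_n\le C|\hat x_n-\hat x_{n_i}|^2+C|x^*-\hat x_{n_i}|^2\le C\sup_{l\ge n_i}|M_l|^2 .
\]
Now \eqref{eq:doob} gives $E[R_n1\{\tau=\infty\}]\le Cb_n$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
On $\cI$, nondegeneracy and $\nabla G(x^*)=0$ give a random variable $\Theta>0$, depending only on $G$, such that
\[
\max G-G(x)\ge\Theta\big(|x-x^*|^2+|\nabla G(x)|^2\big)\qquad\text{for all }x\in A.
\]
Let $\hat x$ be any recommendation after $n$ evaluations. Given the history, $\nabla G(\hat x)$ is Gaussian, and one of its coordinates has variance at least $cv_n^*$. Whatever its mean, $P(|\nabla G(\hat x)|^2<tv_n^*)\le C\sqrt t$. Hence
\[
P(\cI,\ R_n<\epsilon v_n^*)\le P(\cI,\ \Theta<\sqrt\epsilon)+C\epsilon^{1/4},
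\]
which proves the first claim.

For the second claim, condition on any randomization, so that $X$ is a fixed list of $n$ points. Fix $\delta\in(0,1)$, and choose $h$ with $1/h$ an integer and $h^D\asymp\delta/n$. Call $x$ \emph{crowded} if more than $h^{-m}/2$ points of $X$ have their design coordinate within $2h$ of $x$ in the maximum norm. The crowded points have volume at most $Cnh^D\le C\delta$.

Let $\epsilon\le1$. Suppose that $\cI$ occurs, $x^*$ is not crowded, $\Theta\ge\sqrt\epsilon$ and $R_n<\epsilon h^{2\alpha-2}$. Then $|\hat x-x^*|\le h$. So the function \eqref{eq:bump}, centered at $\hat x$, can be chosen to vanish on $X$, and $v_X(\hat x)\ge ch^{2\alpha-2}$. This last event is determined by the history, and the argument above gives
\[
P(\cI,\ R_n<\epsilon h^{2\alpha-2})\le P(\cI,\ x^*\text{ is crowded})+P(\cI,\ \Theta<\sqrt\epsilon)+C\epsilon^{1/4}.
\]
On $\cI$ we have $\zeta=-\nabla\tilde G(x^*)$, in the notation of Lemma~\ref{lem:generic}. The Lipschitz map $\nabla\tilde G$ sends null sets to null sets, so the law of $x^*$ on $\cI$ is absolutely continuous. The first term therefore tends to zero with $\delta$, uniformly in $X$. Choosing first $\delta$ and then $\epsilon$ small completes the proof.
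\end{proof}

\end{document}
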